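# Asymptotically optimal download times for low-rate sparse XOR codes on memory-constrained servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file of $V$ fragments is stored on $B$ servers, each of which holds $K$ symbols and has i.i.d. exponential service times. A request is forked to all servers, and an adaptive scheduler decides what each server sends next. Replication is simple but slow in this system, whereas MDS codes are fastest but costly to decode and update. We ask what is gained when a stored symbol may be the XOR of at most $d$ fragments. For fixed $d$, as $V$ and the redundancy $R=BK/V$ tend to infinity, we determine the optimal mean download time to first order for every memory size. With $\kappa=K/\ln V$, its ratio to the MDS download time is $\max\{1,\,1/(d(1-e^{-\kappa}))\}$. If no fragment may occur in more than $dR$ symbols, the ratio is $\max\{1,\,(1+1/\kappa)/d\}$. In both cases, XORs of $d$ fragments divide the optimal time of replication by $d$, until the MDS time is reached. We also show that if $V$ is large and both $K$ and $R$ exceed a large constant times $\ln V$, then XORs of two fragments can finish at the same instant as an MDS code with probability at least $1-V^{-3}$. Such a code is decoded with fewer than $V$ XORs, and a change to one fragment affects at most $2R$ symbols.

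## I. Introduction

Redundant storage lets a file be fetched from many servers at once, so that a slow server need not delay the request. The gain depends on the code. We study it in the model of Jinan, Badita, Sarvepalli, and Parag [1]. A file consists of $V$ fragments, each of $B$ servers holds $K$ fragment-sized symbols, and service times are exponential. The code rate is $1/R$, where $R=BK/V$. A server remains useful as long as it holds a symbol that the request cannot already compute.

Maximum distance separable (MDS) codes minimize the mean download time in this model [1]. However, they need a large alphabet and nontrivial decoding, and a change to one fragment alters at least $VR-V+1$ stored symbols. For these reasons, [1] turns to replication and optimizes the placement and scheduling of the replicas. Replication loses time near the end of a download, when the few missing fragments reside on few servers.

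A code whose symbols are XORs of at most two fragments avoids all three drawbacks. It is binary, it is decoded by traversing a tree, and its update cost can be kept within twice that of replication. Without scheduling it is also slow, because about $\frac12V\ln V$ random pairs are needed merely to touch every fragment. In the present model, however, each server holds several symbols, and the scheduler can choose among them. *We ask how much of the latency gap between replication and MDS codes is closed by XORs of at most $d$ fragments, when both storage and scheduling are optimized.*

### A. Related work

Download latency with one symbol per server is studied in [2], [3]. Storage of several fragments per server, and the resulting scheduling problem, are treated in [1]. That work bounds the number of useful servers, proposes placements from block designs, and compares replication with MDS codes. It notes that the scheduling problem also arises for other codes, but does not analyze them.

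LT codes [4] use sparse XORs without feedback and need logarithmic average degree. Online fountain codes [5] use feedback and track the components formed by symbols of degree two. Their sender holds the whole file and forms symbols on demand, whereas our servers can only choose among $K$ symbols fixed in advance. Limits on update cost are studied in [6].

The closest results concern Achlioptas processes. There, $K=\kappa\ln n$ fresh uniform edges on $n$ vertices are offered in each round, and one is kept. Krivelevich, Lubetzky, and Sudakov [7] gave a lower bound on the time needed to touch every vertex, and determined the time to build a Hamilton cycle when $\kappa\to0$ or $\kappa\to\infty$. Anastos [8] showed that, for constant $\kappa$, a Hamilton cycle takes $(1+\frac1{2\kappa}+o(1))n$ rounds and a perfect matching takes $(\frac12+\frac1{2\kappa}+o(1))n$ rounds. The latter constant reappears below for $d=2$. Our converse extends the argument of [7] to arbitrary codes. We also borrow from [7], [8] the plan of treating most vertices greedily and giving priority to those left over. Our problem differs in that it requires full rank, allows every $d$, optimizes over the code, and has servers that offer the same symbols repeatedly.

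Giving more copies to the items handled last is the idea behind filter and funnel hashing [9], [10]. Our expansion estimates are of the kind used for expander codes [11], and the scheduler in Section VII relaxes Huffman's merging rule [12].

### B. Main contributions

Write $\kappa=K/\ln V$, and call a scheme balanced if each fragment occurs in at most $dR$ symbols.

1. We give a nonasymptotic lower bound on the mean download time. It holds for every code whose symbols involve at most $d$ fragments, and for every scheduler.
2. For fixed $d$ and $V,R\to\infty$, we match this bound to first order at every memory size, for both balanced and unrestricted schemes.
3. In the same limit, we obtain sharp memory thresholds for $d\ge2$. The MDS time is attained to first order from $\kappa=1/(d-1)$ onward by balanced schemes, and from $\kappa=\ln\frac d{d-1}$ onward by unrestricted ones. Replication attains it at no finite $\kappa$.
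4. For large $V$ and $\min\{K,R\}\ge C_0\ln V$, where $C_0$ is an absolute constant, we give a balanced scheme with $d=2$ that wastes no service at all with high probability.

### C. Organization

Section II describes the model, and Section III states the problem and the results. Section IV proves the converse. Sections V and VI give the storage schemes and the scheduler that match it. Section VII proves the exact comparison with MDS codes, and Section VIII concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The relation $f\sim g$ means $f/g\to1$, and "whp" means with probability $1-o(1)$. The support of a subspace of $\mathbb F_2^n$ is the union of the supports of its vectors.

## II. System model

### A. Storage model

The fragments are bit strings of equal length, indexed by $[V]$.

**Definition 1.** A *$d$-sparse storage scheme* places at most $K$ symbols on each of $B$ servers, each symbol being the XOR of at most $d$ fragments. It is *balanced* if every fragment occurs in at most $dR$ stored symbols, where $R=BK/V$.

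The replication schemes of [1] are balanced and $1$-sparse. A symbol is *innovative* if it lies outside the span of the downloaded symbols. A server is *useful* if it holds an innovative symbol.

### B. Download time model

As in [1], service times are i.i.d. exponential with rate $\mu$, and cancellation is immediate. Equivalently, each server has an independent Poisson clock of rate $\mu$, and at each *tick* it delivers the symbol currently assigned to it. Successive ticks come from independent, uniformly distributed servers.

Let $M$ be the number of ticks until the file is decodable. By Wald's identity, the mean download time is $\mathbb E[M]/(B\mu)$. We always have $M\ge V$. With an MDS code, at most $V/K=B/R$ servers are exhausted during the download, so
$$V\le \mathbb E[M_{\rm mds}]\le \frac{V}{1-1/R}.\tag{1}$$

### C. Scheduling

Before each tick, the scheduler assigns to every server one of its symbols, or nothing. The assignment may depend on the history and on private randomness. A scheduler is *work-conserving* if every useful server is assigned an innovative symbol.

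Any scheduler can be made work-conserving without increasing $M$. We simulate it, and replace each empty or redundant assignment by an innovative one where possible. The true span then always contains the simulated span. We may therefore allow idling and redundant downloads in our constructions.

## III. Problem formulation

**Problem 1.** Find the infimum $M_d$ of $\mathbb E[M]$ over all $d$-sparse schemes and schedulers, and the corresponding infimum $M_d^{\rm bal}$ over balanced schemes.

**Theorem 2.** *Fix $d\ge1$. Let $V\to\infty$ and $R\to\infty$, with $K\ge1$ varying arbitrarily, and put $\kappa=K/\ln V$. Then*
$$M_d\sim V\max\Big\{1,\ \frac1{d(1-e^{-\kappa})}\Big\},\qquad M_d^{\rm bal}\sim V\max\Big\{1,\ \frac{1+1/\kappa}{d}\Big\}.$$

In view of (1), this says that $M_d\sim\max\{\mathbb E[M_{\rm mds}],\,M_1/d\}$, and likewise for balanced schemes. The redundancy $R$ may grow arbitrarily slowly. Table I evaluates the formulas.

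**Table I.** Limiting ratio to the MDS download time (balanced / unrestricted).

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $\kappa=1/4$ | 5 / 4.52 | 2.5 / 2.26 | 1.67 / 1.51 |
| $\kappa=1/2$ | 3 / 2.54 | 1.5 / 1.27 | 1 / 1 |
| $\kappa=1$ | 2 / 1.58 | 1 / 1 | 1 / 1 |

When $\kappa\to\infty$, all these ratios tend to one, and the quantity of interest becomes the number $M-V$ of wasted ticks. For balanced replication, at most $\min\{B,jR\}$ servers are useful when $j$ fragments are missing [1, Section IV]. Summing over $j$ gives, for $K\le V$,
$$M_1^{\rm bal}\ge V+\frac VK\Big(\ln\frac VK-1\Big).\tag{2}$$
One XOR per symbol removes this penalty once $K$ and $R$ are large enough.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. If $V\ge C_0$ and $\min\{K,R\}\ge C_0\ln V$, then some balanced $2$-sparse scheme and scheduler satisfy*
$$P(M>V)\le V^{-3},\qquad \mathbb E[M]\le V+1/V.$$

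*Remark 1.* The projective plane schemes of [1] have $B=V=q^2+q+1$ and $K=R=q+1$. With these parameters, every balanced replication scheme wastes at least $(1-o(1))q\ln q$ ticks on average. For large $q$, the scheme of Theorem 3 wastes at most $q^{-2}$. By Theorem 2, the memory requirement in Theorem 3 is optimal up to the constant.

## IV. Performance bounds

A fragment is *touched* once it occurs in a downloaded symbol. Every fragment must be touched before the file can be decoded.

**Theorem 4.** *Let $1\le h<V$ be an integer and let $\Lambda=\ln(1+h/d)$. Then*
$$M_d+1\ge\frac{V-h}{d(1-e^{-K/\Lambda})},\qquad M_d^{\rm bal}+1\ge\frac{V-h}d+\frac{V\Lambda}{dK}.$$

*Proof.* Fix a scheme and a scheduler with $\bar M=\mathbb E[M]<\infty$. Let $p_v$ be the fraction of servers holding a symbol in which fragment $v$ occurs. Order the fragments so that $p_1\le\dots\le p_V$. The memory constraint gives $\sum_vp_v\le dK$.

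Fix $v\ge h$, and let $y$ be the number of untouched fragments in $[v]$. After $\lfloor(v-h)/d\rfloor$ ticks, we still have $y\ge h$. The decrease $\Delta$ of $y$ in one tick is at most $d$, and its conditional mean is at most $yp_v$. For $y\ge1$,
$$\ln(y+d)-\ln(y+d-\Delta)\le\frac{\Delta}{y+d-\Delta}\le\frac\Delta y .$$
Thus $\ln(y+d)$ falls by at most $p_v$ per tick in expectation, and it must reach $\ln d$. Optional stopping gives
$$\bar M+1\ge\frac{v-h}d+\frac\Lambda{p_v}.\tag{3}$$

In a balanced scheme, $p_V\le dR/B=dK/V$, so the second claim is (3) with $v=V$. In general, solving (3) for $p_v$ and summing over $v>h$ gives
$$dK\ge\int_0^{V-h}\frac{\Lambda\,dx}{\bar M+1-x/d}=-d\Lambda\ln\Big(1-\frac{V-h}{d(\bar M+1)}\Big).$$
This is the first claim. ∎

For $h=\lceil V/\ln V\rceil$ we have $\Lambda\sim\ln V$, and $1-e^{-K/\Lambda}\sim1-e^{-\kappa}$ uniformly in $K$. Together with $M\ge V$, this proves the lower bounds in Theorem 2.

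## V. Randomized storage ensemble

The converse asks only that every fragment be touched and that $V$ symbols arrive. We now show that full rank takes no longer, to first order.

### A. Reduction to bounded redundancy

**Lemma 5.** *Consider a $d$-sparse scheme on $B'$ servers of capacity $K'\le K$, with $B'K'=O(V)$. If $R\to\infty$, it can be simulated on $B$ servers of capacity $K$ at the cost of a factor $1+o(1)$ in $\mathbb E[M]$. If it is balanced, so is the resulting scheme.*

*Proof.* Divide each server into $w=\lfloor K/K'\rfloor$ compartments. Then $wB/B'\ge BK/(2B'K')\to\infty$. Copy each of the $B'$ given servers into $\lfloor wB/B'\rfloor$ compartments, leaving the remaining compartments empty.

Before each tick, select a uniformly random compartment on every server, and assign the symbol chosen for it by the simulated scheduler. With probability $1-o(1)$, independently of the past, the tick acts as a tick of a uniformly random simulated server. Finally, a fragment that occurred at most $dB'K'/V$ times now occurs at most $dBK/V$ times. ∎

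For the rest of this section and in Section VI, $B$ and $K$ refer to the simulated system.

### B. The ensemble

We pad the file to $n\sim V$ fragments by adding at least one *dummy* fragment, known to be zero. Each fragment $v$ receives an integer degree $D_v\in[D,aD]$, where $a$ and $D$ are constants. Write $D(S)=\sum_{v\in S}D_v$, and suppose that $N=D([n])$ equals $dKB$.

Each server has $K$ symbols, and each symbol has $d$ ordered slots. We take $D_v$ copies of every fragment $v$ and place the $N$ copies in the $N$ slots by a uniformly random bijection. A symbol is the XOR of its slots. Symbols are distinguished by their positions, even if their values coincide.

Let $m_\sigma(S)$ be the number of slots of symbol $\sigma$ filled by members of $S$. We say that $\sigma$ *meets* $S$ if $m_\sigma(S)\ge1$. The *incidence graph* joins fragments to symbols, with one edge per slot. A cycle in it is *short* if it passes through at most $\ell$ fragments. Two parallel edges count as a short cycle.

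**Lemma 6.** *Fix $d\ge1$, $a\ge1$ and $0<\varepsilon<1/10$. There is $\delta\in(0,1/(4ad))$ such that, for all $\ell\ge1$, all $0<\eta\le\delta/2$ and all sufficiently large $D$, the following hold whp as $n\to\infty$ with $K=O(\ln n)$.*

- **(E1)** *If $|S|\le\delta n$, at least $(1-\varepsilon/2)D(S)$ symbols have $m_\sigma(S)=1$.*
- **(E2)** *If $|S|\le\delta n$, every family of at least $(1-\varepsilon)D(S)$ symbols meeting $S$ occupies at least $\min\{(1-2\varepsilon)D(S),\ \delta B\sqrt{|S|/n}\}$ servers.*
- **(E3)** *If $U_1,\dots,U_d\subseteq[n]$ each have size at least $\eta n$, then the symbols whose $i$th slot lies in $U_i$ for every $i$ form at least a fraction $\frac12\prod_i\frac{|U_i|}{an}$ of all symbols. If $K\to\infty$, they occupy at least $(1-\eta)B$ servers.*
- **(E4)** *If $|S|\le n/\ln n$, then $\sum_\sigma(m_\sigma(S)-1)^+\le(1+1/\ell)|S|$. Also, at most $\ln n$ fragments lie on short cycles.*

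The proof is in the Appendix. From now on we fix a scheme with these properties, so that only the ticks are random.

### C. Number of useful servers

The parity of a vector $z\in\mathbb F_2^n$ on a symbol $\sigma$ is the parity of $m_\sigma(\operatorname{supp}z)$. Let $Z$ be the space of vectors that vanish on the dummies and have even parity on every downloaded symbol. The file is decodable exactly when $Z=\{0\}$. A symbol is innovative exactly when some $z\in Z$ has odd parity on it, and downloading it lowers $\dim Z$ by one. Define
$$\gamma=\Big(\frac\delta{2a}\Big)^{d+1},\qquad \phi(s)=\min\Big\{\frac{(1-2\varepsilon)Ds}B,\ \gamma\sqrt{\frac sn}\Big\}.$$

**Lemma 7.** *If $Z\ne\{0\}$, some server is useful. If $j=\dim Z\ge2$, then one of the following holds.*

- *At least a fraction $\gamma$ of the servers is useful.*
- *$Z$ has a subspace of dimension at least $j-1$, with support $S$, such that at least a fraction $\phi(|S|)$ of the servers is useful.*

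*In either case the useful fraction is at least $\phi(j-1)$.*

*Proof.* Call $z$ light if it has fewer than $\delta n/2$ ones, and heavy if it has fewer than $\delta n/2$ zeros. Suppose that some $z\in Z$ is neither. Apply (E3) with $U_1=\operatorname{supp}z$ and every other $U_i$ equal to its complement. At least a fraction $\gamma$ of the symbols is then innovative, so at least that fraction of the servers is useful.

Otherwise, the light vectors form a subspace of codimension at most one in $Z$, because a sum of two light or two heavy vectors cannot be heavy. The size of its support $S$ is twice its average weight, so $|S|\le\delta n$. Every symbol with $m_\sigma(S)=1$ is innovative. If $S\neq\emptyset$, the claim follows from (E1) and (E2).

The remaining case is $Z=\{0,z\}$ with $z$ heavy. The zero set $S'$ of $z$ contains a dummy, so by (E1) some symbol has $m_\sigma(S')=1$. Another has $m_\sigma(S')=0$, because $D(S')<N/d$. The vector $z$ has opposite parities on these two symbols, so one of them is innovative. ∎

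From any state, a work-conserving scheduler therefore finishes within an expected number of ticks that is at most
$$B+\sum_{s=1}^{n}\frac1{\phi(s)}\le B+\frac{B(1+\ln n)}{(1-2\varepsilon)D}+\frac{2n}\gamma .\tag{4}$$

## VI. Adaptive scheduling

Bound (4) will suffice when $K=o(\ln n)$. In Subsections A–C we suppose that $K\sim\kappa\ln n$ for a constant $\kappa\in(0,\infty)$.

### A. Degree profile

Let $g$ be the constant multiplying $V$ in the relevant formula of Theorem 2. Thus $g\ge1$ and $g>1/d$. For $x\in[0,1]$, put $r(x)=1/(g-x/d)$ in the unrestricted case, and $r(x)=1/(g-1/d)$ in the balanced case. In both cases, the definition of $g$ gives
$$r(x)\ge\frac1{g-x/d},\qquad\int_0^1r(x)\,dx\le d\kappa.\tag{5}$$

Divide the fragments into $J$ *windows* $W_1,\dots,W_J$ of equal size, and set $x_k=k/J$. Give every fragment of $W_k$ the degree $\lceil Dr(x_k)/r(0)\rceil$, and take $a=\lceil r(1)/r(0)\rceil$. In the balanced case all degrees equal $D=dKB/n$, so the scheme is balanced. For large $J$, $D$ and $n$, the integral bound in (5) yields
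$$\frac{D_v}B\ge(1-\varepsilon)\,r(x_k)\frac{\ln n}n,\qquad v\in W_k.\tag{6}$$

The scheduler works in $I$ rounds. In round $i$ it handles sets of $c_i$ fragments, where
$$(I,c_i)=\begin{cases}(1,\ 1),&d=1,\\(\log_2\ell,\ 2^{i-1}),&d=2,\\(2,\ 1),&d\ge3.\end{cases}$$

The constants are chosen in the following order. First fix $\varepsilon$, which determines $J$, $\delta$ and $\gamma$. Next take a power of two $\ell\ge(\gamma\varepsilon)^{-2}$. Then take $\eta$ so small that $\xi=3dIJ\eta$ satisfies
$$\sqrt\xi\le\frac{\varepsilon\gamma}{2IJ\ell}.\tag{7}$$
Finally, take $D\ge2\ell/\varepsilon$ large enough for Lemma 6 and (6). We let $n$ be the least multiple of $Jd\ell K$ exceeding $V$. Constants hidden in $O(\varepsilon n)$ depend only on $d$ and $\kappa$.

### B. The scheduler

Round $i$ begins with disjoint *clusters*, each consisting of $c_i$ fragments from one window. In round 1, every fragment is a cluster. The round has stages $k=1,\dots,J$, and stage $k$ lasts $n/(Jdc_i)$ ticks.

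During stage $k$, a *join* is a symbol, not yet downloaded, whose slots lie in $d$ distinct unused clusters of $W_k$. Downloading it marks those clusters as used. If $d=2$, their union is a cluster for the next round. If $d\ge3$, each of them is again a cluster for the next round.

At the end of the stage, every unused cluster of $W_k$ becomes a *straggler* and takes no further part in the rounds. A straggler is *pending* while fewer than $\ell$ downloaded symbols meet it. To *serve* it is to download a new symbol that meets it. Put $h=\lceil n/K^3\rceil$.

**Algorithm 1.**

1. *Ordinary ticks.* For each pending straggler $C$, reserve at least $(1-3\varepsilon)D(C)$ servers that can serve it, and assign them to do so. No server is reserved twice. During a stage, every other server offers a join if it has one. After the last stage, it offers an innovative symbol if it has one.
2. *Pauses.* At the end of a stage, abort if the new stragglers contain more than $3d\eta n$ fragments. Otherwise, pause until at most $h$ stragglers are pending. During a pause, every server that can serve a pending straggler is assigned to do so.
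3. *Final step.* After an abort, or once $\lceil gn\rceil$ ordinary ticks and all pauses are over, switch to any work-conserving scheduler.

For the analysis, we run steps 1 and 2 even if the file is already decodable. Stage $k$ of round $i$ ends after $t_{ik}n$ ordinary ticks, where
$$t_{ik}=\frac1d\Big(\sum_{i'<i}\frac1{c_{i'}}+\frac{x_k}{c_i}\Big)\le1\le g.\tag{8}$$
Without an abort, the stragglers contain at most $\xi n$ fragments in total.

**Lemma 8.** *The reservations in step 1 exist. The expected total length of the pauses is at most $\varepsilon n+o(n)$.*

*Proof.* Let $S$ be a nonempty set of fragments from pending stragglers, so that $|S|\le\xi n\le\delta n$. Fewer than $\ell|S|\le\varepsilon D(S)/2$ downloaded symbols meet $S$. By (E1) and (E2), the number of servers holding a new symbol that meets $S$ is at least
$$\min\{(1-2\varepsilon)D(S),\ \delta B\sqrt{|S|/n}\}.\tag{9}$$
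At an ordinary tick, $|S|\le\ell h$. Since $B\ge Dn/(dK)$ and $K\to\infty$, the first term of (9) is then the smaller. Hall's theorem, with demand $\lceil(1-3\varepsilon)D(C)\rceil\le(1-2\varepsilon)D(C)$ for straggler $C$, gives the reservations.

During a pause, let $y$ be the total number of services that the pending stragglers still need. At least $\max\{h,\lceil y/\ell\rceil\}$ stragglers are pending. By (9), a tick lowers $y$ with probability at least $\phi(\max\{h,\lceil y/\ell\rceil\})$. Hence the expected length of a pause is at most
$$\ell\sum_{m\le\xi n}\frac1{\phi(\max\{h,m\})}\le\frac{\ell B(1+\ln(n/h))}{(1-2\varepsilon)D}+\frac{2\ell\sqrt\xi\,n}\gamma .$$
The first term is $O(n\ln K/K)=o(n)$. There are at most $IJ$ pauses, so (7) completes the proof. ∎

### C. State at the start of the final step

We first show that almost all of the rank has been collected.

**Lemma 9.** *Whp there is no abort, and $\dim Z\le2n/\ell$ at the start of the final step.*

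*Proof.* Consider a tick at which the unused clusters of the current window contain at least $2d\eta n$ fragments. Split these fragments into $d$ sets of size at least $\eta n$ without splitting any cluster. If $d\ge3$ and $i=2$, also keep together fragments that belong to the same first-round join. A symbol with one slot in each set has not been downloaded, so it is a join. By (E3), at least $(1-\eta)B$ servers have a join.

By the Chernoff bound, whp at most $2\eta n/(Jdc_i)$ such ticks in a stage come from servers without a join. At most $\ell h=o(n)$ ticks in the stage serve stragglers. So at most $\max\{2d\eta n,\ 2\eta n/J+o(n)\}\le3d\eta n$ fragments remain unused, and there is no abort.

If $d=1$, then $Z$ is supported on the stragglers, so $\dim Z\le\xi n$. If $d=2$, the vectors of $Z$ are constant on each cluster of size $\ell$ formed in the last round. Hence $\dim Z\le n/\ell+\xi n$.

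Now let $d\ge3$. At least $2(1-\xi)n/d$ joins are downloaded, and each fragment lies in at most two of them. A set of joins with zero sum is therefore a union of components of their incidence graph, and each of those components contains a cycle. At most $n/\ell$ components have more than $\ell$ fragments. By (E4), at most $\ln n$ of the others contain a cycle. Thus the joins have rank at least $2(1-\xi)n/d-n/\ell-\ln n$.

At least $n-2n/d$ ordinary ticks follow the last stage. While $\dim Z\ge3\eta n$, we can prescribe a vector of $Z$ on an information set so that it has at least $\eta n$ ones and $\eta n$ zeros. By (E3), at least $(1-\eta)B$ servers are then useful. Whp, all but $2\eta n+\ell h$ of the ticks in this range lower $\dim Z$. Therefore
$$\dim Z\le\max\{3\eta n,\ n/\ell+\xi n+2\eta n+o(n)\}\le 2n/\ell.\qquad∎$$

The remaining dimensions would be slow to remove if they had small support. We confine this difficulty to a few fragments. Call two fragments *close* if the incidence graph of the whole scheme joins them by a path through at most $2\ell$ fragments. At the start of the final step, let $X$ consist of:

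- the fragments on short cycles;
- if $d\le2$, the fragments of all pending stragglers;
- if $d\ge3$, the pending stragglers from round 1, and each pending straggler from round 2 that is close to another such straggler.

**Lemma 10.** *Whp, $|X|\le n^{5\varepsilon}$.*

*Proof.* Put $\beta_{ik}=c_i(g-t_{ik})/(g-x_k/d)$. By (8), $\beta_{1k}=1$ for every $d$. For $d=2$,
$$c_i(g-t_{ik})=2^{i-1}(g-1)+1-x_k/2\ge g-x_k/2,$$
so $\beta_{ik}\ge1$ in every round. For $d\ge3$, we have $t_{2k}=(1+x_k)/d$ and $dg\ge3\ge2+x_k$, so $\beta_{2k}\ge1/2$.

If successive events $A_t$ have conditional probabilities $q_t$, then for $\lambda>1$ the process $\lambda^{-\sum\mathbf 1_{A_t}}\exp((1-1/\lambda)\sum q_t)$ is a supermartingale. Taking $\lambda=\ln n$ gives, for constant $b$,
$$P\Big(\sum_tq_t\ge b\ln n,\ \ \sum_t\mathbf 1_{A_t}\le2\ell\Big)\le n^{-b+o(1)}.\tag{10}$$

Fix $v\in W_k$ and a round $i$. Suppose that there is no abort, and that $v$ belongs to a straggler from round $i$ which stays pending. Let $A_t$ be the event that ordinary tick $t$ comes from a server reserved for this straggler. By (5) and (6), the conditional probabilities sum to at least $(1-4\varepsilon)\beta_{ik}\ln n$, yet fewer than $\ell$ of the events occur. When $\beta_{ik}\ge1$, (10) bounds the probability of this situation by $n^{-1+4\varepsilon+o(1)}$.

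The same bound applies when $d\ge3$ and two given fragments both become stragglers in round 2 and stay pending. Indeed, their reserved servers are disjoint, so their conditional probabilities add. Since degrees are bounded, there are $O(n)$ close pairs. Hence $\mathbb E[|X|;\text{ no abort}]\le n^{4\varepsilon+o(1)}$, and Markov's inequality applies. ∎

**Lemma 11.** *Suppose that there is no abort. Throughout the final step, every subspace $Y\subseteq Z$ whose support $S$ has size at most $n/\ln n$ satisfies*
$$\dim Y\le|X|+7|S|/\ell .$$

*Proof.* Since $Z$ only shrinks, it suffices to consider the start of the final step. Passing to the vectors of $Y$ that vanish on $X$ loses at most $|X|$ dimensions. We may thus assume $S\cap X=\emptyset$, and prove $\dim Y\le7s/\ell$, where $s=|S|$.

If $d=1$, every fragment outside $X$ has been downloaded, so $S=\emptyset$.

If $d=2$, regard the downloaded symbols as edges. Then $S$ is a union of components, and the vectors of $Y$ are constant on each. Each of these components contains a cluster of size $\ell$ or a straggler that is no longer pending. In the second case it has at least $\ell$ edges and no short cycle. In both cases it has at least $\ell$ vertices, so $\dim Y\le s/\ell$.

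Let $d\ge3$. Let $H$ be the incidence graph between $S$ and the downloaded symbols meeting $S$. Each such symbol has $m_\sigma=m_\sigma(S)\ge2$, since otherwise some vector of $Y$ would have odd parity on it. Every fragment of $S$ has degree at least one in $H$. A fragment of degree one, called a leaf, must be a pending straggler from round 2. Hence no two leaves are close.

Start a nonbacktracking walk in $H$ at a leaf. Until it has visited $\ell$ fragments, it can neither close a cycle nor reach another leaf. The resulting paths from distinct leaves are disjoint, so there are at most $s/\ell$ leaves. Using this and (E4), and summing over the symbols of $H$, we get
$$\sum_\sigma m_\sigma\ge2s-s/\ell,\qquad\sum_\sigma(m_\sigma-1)\le s+s/\ell .$$
Since $\mathbf 1\{m_\sigma=2\}\ge2m_\sigma-3(m_\sigma-1)$, at least $s-5s/\ell$ symbols have $m_\sigma=2$. Regard these as the edges of a graph $G$ on $S$. The vectors of $Y$ are constant on the components of $G$.

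Let $\tau$ be the number of tree components of $G$. Applying (E4) to the union of the other components shows that $G$ has at most $s-\tau+s/\ell$ edges. Thus $\tau\le6s/\ell$. Every other component contains a cycle and so has more than $\ell$ vertices. Hence $G$ has at most $7s/\ell$ components. ∎

### D. Proof of Theorem 2

The lower bounds were proved in Section IV. For the upper bounds, we pass to a subsequence on which $K/\ln V$ converges in $[0,\infty]$, and use Lemma 5.

*Case 1: the limit is finite and positive.* Suppose that the conclusions of Lemmas 9 and 10 hold. Define $s_y=\ell y/14$ if $2n^{5\varepsilon}\le y\le n/(\ell\ln n)$, and $s_y=y$ otherwise. By Lemmas 7 and 11, the useful fraction is at least $\phi(s_y)$ when $\dim Z=y+1\ge2$. Moreover, $s_y\ge y$ and
$$\sum_{y\le2n/\ell}\frac1{s_y}\le\Big(5\varepsilon+\frac{14}\ell+o(1)\Big)\ln n .$$
Since $B/D\le an/(dK)$, the expected length of the final step is at most
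$$B+\frac B{(1-2\varepsilon)D}\sum_{y\le2n/\ell}\frac1{s_y}+\frac{2n}\gamma\sqrt{\frac2\ell}=O(\varepsilon n).$$
On the complementary event, which has probability $o(1)$, (4) bounds it by $O(n)$. Adding the ordinary ticks and the pauses gives $\mathbb E[M]\le gn+O(\varepsilon n)$. Now let $\varepsilon\to0$.

*Case 2: the limit is zero.* Take $a=1$, and let $n$ be the least multiple of $dK$ exceeding $V$. The scheme is balanced and $B=Dn/(dK)$. Bound (4) becomes
$$\frac{1+o(1)}{1-2\varepsilon}\cdot\frac{V\ln V}{dK}.$$
Both formulas of Theorem 2 are asymptotic to $V\ln V/(dK)$, so we again let $\varepsilon\to0$.

*Case 3: the limit is infinite.* Apply Case 1 with capacity $K'=\lfloor\kappa_0\ln V\rfloor$ in Lemma 5. As $\kappa_0\to\infty$, both constants tend to one. ∎

## VII. Comparison with MDS codes

We now prove Theorem 3. Add one dummy fragment, put $n=V+1$, and regard symbols as edges on $n$ vertices. The file is decodable once the downloaded edges form a connected graph. Traversing a spanning tree from the dummy then recovers it with fewer than $V$ XORs.

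We want every tick to merge two components. For this, we keep the components comparable in size until the last merge.

### A. Storage scheme and scheduler

Let $L=\lceil A\ln V\rceil$ for a large absolute constant $A$, and let $k=6\lceil V/B\rceil$. Every server stores the following independent, uniformly random ordered pairs of vertices:

- $k$ *early lists* of $L$ pairs each;
- $k$ *late lists* of $L$ pairs each;
- one *reserve* of $kL$ pairs.

As a backup, each server also stores $\lceil V/B\rceil$ uncoded fragments, dealt out in consecutive cyclic blocks.

Choose $C_0$ so that $\min\{K,R\}\ge144L$. Then $3kL\le18L(K/R+1)\le K/4$, so everything fits in memory. A fragment has at most $B/V+2\le R$ backup copies. Its number of occurrences in random pairs is binomial with mean at most $R/2$. Hence the scheme is balanced with probability at least $1-Ve^{-R/6}\ge1/2$.

When there are $c$ components, call the $f(c)=\max\{2,\lceil c/10\rceil\}$ smallest ones *eligible*, breaking ties by a fixed rule. A pair is eligible if it joins two distinct eligible components.

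The download is divided into phases. A phase that starts with $c$ components ends when $\lceil c/2\rceil$ remain. It is early if $c>L$, and late otherwise. During this phase, a component is *small* if it has fewer than $n/(2c)$ vertices.

**Algorithm 2.** The symbol delivered by a server at its tick is determined as follows.

1. If the server has an unopened list of the current kind, early or late, it opens one. It takes the first eligible pair in that list whose first vertex lies in a small component.
2. If step 1 gives no pair, the server scans its reserve from where it last stopped, and takes the first eligible pair.

These choices can be computed before the tick, so they define a valid scheduler. The algorithm *fails* if a reserve runs out, or if a small component remains at the end of a phase. After a failure it downloads the backup copies. Without a failure, $M=V$.

### B. Analysis

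**Lemma 12.** *Suppose that every merge so far has used an eligible pair. When there are $c\ge2$ components, let $\theta$ be the size of the $f(c)$th smallest. Then $\theta$ never decreases, and $\theta\ge n/(2c)$.*

*Proof.* At most $f(c)-1$ components are smaller than $\theta$, and a merge cannot increase their number. If there are exactly $f(c)-1$, an eligible merge involves one of them and lowers their number. So after the merge there are at most $f(c)-2\le f(c-1)-1$, and $\theta$ does not decrease.

Every component was formed from two components of size at most $\theta$, or is a singleton. It therefore has size at most $2\theta$, which gives $n\le2\theta c$. ∎

Before a failure, the phases occupy deterministic intervals of ticks. The following lemma thus concerns the tick sequence alone.

**Lemma 13.** *For large $A$ and $V$, the following hold with probability at least $1-3V^{-5}$.*

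1. *No server has more than $kL/25600$ of the first $V$ ticks.*
2. *In each phase that starts with $c>20$ components, at least $c/5$ ticks open a list.*

*Proof.* The server of a given tick has $\operatorname{Bin}(V-1,1/B)$ other ticks, with mean at most $k/6$. The Chernoff bound and a union bound over ticks show that the first statement fails with probability at most $V^{-5}$.

At most $V/k\le B/6$ servers ever exhaust their early lists. Each tick of an early phase therefore opens a list with conditional probability at least $5/6$. Such a phase has $\lfloor c/2\rfloor$ ticks with $c>L$. By the Chernoff bound, the second statement fails for some early phase with probability at most $V^{-5}$.

The late phases contain fewer than $L$ ticks altogether. If $k\ge L$, all these ticks open lists. Otherwise $B>V/L$, and they all open lists unless some server has at least seven of them. This has probability at most $L^7/B^6\le L^{13}/V^6\le V^{-5}$. ∎

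*Proof of Theorem 3.* Condition on a tick sequence satisfying Lemma 13. Reveal random pairs only as they are scanned by the ticking server, and stop at the first failure.

Consider a phase that starts with $c$ components. Every component has size at least $n/(4c)$. This is clear in the first phase, and later it holds because no small component survived the previous phase. Throughout the phase, the number $f$ of eligible components satisfies $f\ge c/20$ and $f-1\ge c/40$. An unrevealed pair is therefore eligible with probability at least
$$\frac{f(f-1)}{16c^2}\ge\frac1{12800}.$$
A reserve can run out only if fewer than $kL/25600$ of its $kL$ pairs are eligible when scanned. This has probability $e^{-\Omega(L)}$ for each of the at most $V$ servers that tick.

We turn to the small components. By Lemma 12, they are always eligible, and the phase starts with at most $f(c)-1$ of them. Their number $j$ never increases, and it falls whenever one of them takes part in a merge. If $c\le20$, there is at most one, and the first merge removes it.

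If $c>20$, then initially $j\le c/10$. Each pair scanned in step 1 is taken with conditional probability at least
$$\frac j{4c}\cdot\frac{f-1}{4c}\ge\frac j{640c}.$$
Let $u$ be the number of pairs scanned in step 1 during this phase. It follows that $j\,(1-\frac1{640c})^{-u}$ is a supermartingale. At least $c/5$ lists are opened, and at most $c/10$ of them supply a pair. The others are scanned in full, so $u\ge cL/10$ at the end of the phase. A small component thus survives with probability at most $c\,e^{-L/6400}$.

For large $A$ and $V$, the total failure probability, over both the scheme and the ticks, is at most $V^{-4}$. By Markov's inequality, there is a fixed balanced scheme whose failure probability is at most $V^{-3}$.

Finally, each fragment has at least half the average number of backup copies. When $j$ uncoded fragments remain to be downloaded, at least a fraction $j/(2V)$ of the servers therefore holds one of them. The backup takes at most $2V(1+\ln V)$ ticks in expectation, so
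$$\mathbb E[M]\le V+2V(1+\ln V)V^{-3}\le V+1/V.\qquad∎$$

*Remark 2.* If $M=V$, no server has ticked more than $K$ times. An MDS code driven by the same clocks then finishes at the same instant.

## VIII. Conclusion

### A. Summary

We studied codes between replication and MDS coding, in which each stored symbol combines at most $d$ fragments. For fixed $d$, exponential service times and $V,R\to\infty$, we determined the optimal mean download time to first order. It equals the optimal time of replication divided by $d$, or the MDS time if that is larger. When both memory and redundancy exceed a large multiple of $\ln V$, a balanced code with $d=2$ wastes no tick with high probability.

### B. Discussion and further directions

The converse holds for all parameters, but the matching constructions need $R\to\infty$. The optimum at a fixed redundancy such as $R=2$ or $R=3$ remains open.

The constant $C_0$ in Theorem 3 is large, and we have not tried to reduce it. We do not know whether the condition $R\ge C_0\ln V$ is necessary. Nor do we know whether $M=V$ can already be achieved with high probability just above the thresholds of Theorem 2.

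Our schemes are random, and our schedulers are adaptive and rely on immediate cancellation. Explicit schemes, fixed reading orders and cancellation delays are natural next questions. For $d\ge3$ we decode by Gaussian elimination, and it would be useful to attain the same latency with a linear-time decoder.

## Appendix: Proof of Lemma 6

We use the following elementary bound. If each of at most $m$ successive trials succeeds with conditional probability at most $p\le1$, then at least $t$ succeed with probability at most $2^mp^t$. Choose $\delta<1/(4ad)$ so that $2^{4/\varepsilon}\cdot2ad\sqrt\delta\le1$. In particular, $\delta\le4^{-1/\varepsilon}$.

*(E1).* Fix $S$ of size $s\le\delta n$, and reveal the slots of its $D(S)$ copies one at a time. Call a copy a repeat if it lands in a symbol containing an earlier one. This has conditional probability at most
$$\frac{dD(S)}{N-D(S)}\le\frac{2ads}n .$$
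The number of repeats is $\sum_\sigma(m_\sigma(S)-1)^+$. The number of symbols with $m_\sigma(S)=1$ is at least $D(S)$ minus twice the number of repeats. Hence (E1) fails for $S$ with probability at most
$$2^{D(S)}(2ads/n)^{\varepsilon D(S)/4}\le(s/n)^{\varepsilon Ds/8}.$$
There are at most $(en/s)^s$ sets of size $s$. For $\varepsilon D\ge24$, the sum over $1\le s\le\delta n$ is $o(1)$.

*(E2).* Condition on the grouping of copies into symbols. The symbols are then placed uniformly at random in the $BK$ positions. For a given $S$ of size $s$, there are at most $2^{D(S)}$ families to consider, each of size at most $D(S)$.

Place the members of a family one at a time. While fewer than $\delta B\sqrt{s/n}$ servers are occupied, the next member lands on an occupied server with probability at most $\delta\sqrt{s/n}$. Failure requires at least $\varepsilon D(S)$ such landings. So (E2) fails for $S$ with probability at most
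$$4^{D(S)}\big(\delta\sqrt{s/n}\big)^{\varepsilon D(S)}\le(s/n)^{\varepsilon Ds/2},$$
and the same union bound applies.

*(E3).* The number of symbols in question has mean at least $(1-o(1))\frac Nd\prod_i\frac{|U_i|}{an}$. It changes by at most two when two copies are exchanged. By the bounded differences inequality for random permutations [13], such a function falls below its mean by $t$ with probability at most $e^{-t^2/(8N)}$. The first assertion thus fails for given sets with probability at most $e^{-c'N}$, where $c'>0$ depends only on $d$, $a$ and $\eta$. Since $N\ge Dn$, for large $D$ this beats the $2^{dn}$ choices of sets.

Now condition on a grouping for which the first assertion holds. Each of these families has at least $\zeta N/d$ symbols, where $\zeta=\frac12(\eta/a)^d$. It avoids a given set of at least $\eta B$ servers with probability at most $e^{-\eta\zeta N/d}$. There are at most $2^{dn+B}$ choices, with $n\le N/D$ and $B=N/(dK)$. The union bound is $o(1)$ for large $D$ and $K\to\infty$.

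*(E4).* By the estimate for repeats, the probability that some set of size $s$ has at least $(1+1/\ell)s$ repeats is at most
$$(en/s)^s\,2^{aDs}(2ads/n)^{(1+1/\ell)s}=\big(C'(s/n)^{1/\ell}\big)^s$$
for a constant $C'$. The sum over $1\le s\le n/\ln n$ is $o(1)$.

A cycle through $s$ fragments gives that set at least $s$ repeats. By the same calculation, the expected number of such sets with $s\le\ell$ is $O(1)$. Markov's inequality completes the proof. ∎
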